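\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{question}[thm]{Question}

\begin{document}
\title{A short proof of the subpacketization theorem\\ for optimal uncoded caching schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider zero-error caching with uncoded placement, $K$ users, $N$ files and cache size $M$, where $M$ and $t=KM/N$ are integers. Do Duc, Shao and Xing proved that, if $t\leq\min\{K,N\}$, a symmetric scheme with $F$ subfiles per file can attain the optimal worst-case rate exactly when $\binom Kt$ divides $F$.

We give a short, self-contained proof. For necessity, we count the broadcasts that can occur under a suitable demand. For sufficiency, we write the known optimal delivery as a sum of wedge products and change basis. The proof does not use the condition $t\leq\min\{K,N\}$, so it also settles the case that those authors left open. A standard convexity step then removes the symmetry assumption. We also shorten their analysis of a near-optimal scheme of Shangguan, Zhang and Ge.
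\end{abstract}

\section{Introduction}

In the caching model of Maddah-Ali and Niesen \cite{mn}, a server holds $N$ files and broadcasts to $K$ users, each of whom has room for $M$ files. A scheme works in two phases.
\begin{enumerate}
\item \emph{Placement.} Every file is cut into $F$ subfiles of equal size, and the caches are filled before any request is known. The scheme is \emph{uncoded} if the caches hold plain copies of subfiles.
\item \emph{Delivery.} Every user names a file. The server makes $RF$ transmissions, each the size of a subfile, after which all users must be able to recover their files.
\end{enumerate}
One wants both the \textbf{rate} $R$ and the \textbf{subpacketization level} $F$ to be small. Throughout, $M$ and $t=KM/N$ are integers, with $0\leq M\leq N$.

\subsection{Optimal schemes and two questions}

The least rate of an uncoded scheme is
\begin{equation}\label{rstar}
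R^*=\frac{\binom K{t+1}-\binom{K-\min\{K,N\}}{t+1}}{\binom Kt}
=\frac{K-t}{1+t}-\frac{\binom{K-\min\{K,N\}}{t+1}}{\binom Kt}.
\end{equation}
It is attained in \cite{mn} for $N\geq K$, and by Yu, Maddah-Ali and Avestimehr \cite{yma} in general. The matching lower bound is due to Wan, Tuninetti and Piantanida \cite{wtp} and to \cite{yma}. Both schemes use
$$F^*=\binom Kt$$
subfiles per file, which is exponential in $K$ for fixed $M/N\in(0,1)$. This leads to two questions, studied by Do Duc, Shao and Xing \cite{dsx}.

\begin{question}\label{q1}
For which $F$ can an uncoded scheme have rate $R^*$?
\end{question}

\begin{question}\label{q2}
Can the rate be close to $R^*$ while $F$ is polynomial in $K$?
\end{question}

\subsection{Earlier proofs and our results}

Yan, Cheng, Tang and Chen \cite{yan} showed that $F^*$ cannot be reduced within a class of schemes given by placement delivery arrays. The main theorem of \cite{dsx}, Theorem 1.3 there, answers Question \ref{q1} for symmetric schemes (Definition \ref{symmetric}). It is the following statement, with the extra hypothesis $t\leq\min\{K,N\}$ in its second part.

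\begin{thm}\label{main}
Let $K,N,F$ be positive integers, and let $0\leq M\leq N$ be an integer such that $t=KM/N$ is an integer. Every symmetric uncoded caching scheme with these parameters has rate $R\geq R^*$. Such a scheme with $R=R^*$ exists if and only if $F\equiv0\pmod{F^*}$.
\end{thm}

The only earlier proof of the second part that we know is the one in \cite{dsx}. Treating $K\geq N$ and $K<N$ separately, it shows by induction that the union of any $k\leq\min\{K,N\}$ caches has a size depending only on $k$. A second induction passes from unions to intersections, and a double count with $k=t$ gives the congruence. This last step is what requires $t\leq\min\{K,N\}$. For the existence of optimal schemes, the proof quotes a cancellation identity from \cite[Lemma 1]{yma}.

We replace the two inductions and the double count by one equality of sets, equation (\ref{key}). Fix $K-t-1$ users and let $v$ be any other user. The equality shows that the number of subfiles missing from all these $K-t$ caches is determined by a set of broadcasts that does not depend on $v$. The congruence follows at once. Nothing here compares $t$ with $N$, so the case $t>N$, posed as \cite[Question 5.3]{dsx}, is covered too. In the existence proof, a change of basis replaces the cancellation identity.

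Several ingredients are not new. The lower bound is the successive decoding and averaging argument of \cite{wtp,yma}, an instance of the acyclic bound in index coding \cite{bbjk}. We write it in terms of missing subfiles, as Cheng, Huang, Wu and Wang \cite[Theorem 1]{cheng} do for one-shot delivery. From \cite{dsx} we keep the observation that $R=R^*$ makes each averaged inequality tight, and the device of exchanging one user at a time. Our optimal scheme is essentially that of \cite{mn,yma}. Signed versions over arbitrary finite fields, decoded by explicit determinant formulas, are in \cite{wsjtc,mt}. To our knowledge, equation (\ref{key}) and the verification by wedge products are new.

The second theorem of \cite{dsx}, Theorem 1.4 there, addresses Question \ref{q2} in a regime where $M/N\to1$. We reprove it as well.

\begin{thm}\label{second}
Let $n\geq1$ and $a,b\geq0$ be integers with $a+b\leq n$. For every $N$ that makes $M$ below an integer, there is a symmetric uncoded caching scheme with
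\begin{equation}\label{para}
K=\binom na,\qquad F=\binom nb,\qquad \frac MN=1-\frac{\binom{n-a}b}{\binom nb},\qquad R=\frac{\binom n{a+b}}{\binom nb}.
\end{equation}
For every $\epsilon>0$, one can choose $a,b,n$, with $K$ arbitrarily large, so that
\begin{itemize}
\item[(i)] $R^*\leq R\leq(1+\epsilon)R^*$,
\item[(ii)] $K\leq F\leq K^{1+\epsilon}$,
\item[(iii)] $F^*\geq F^{(\log F)^{1/\epsilon}}$.
\end{itemize}
\end{thm}

The scheme is due to Shangguan, Zhang and Ge \cite[Construction I]{szg}, and the idea of keeping $n-a-b$ fixed is from \cite{dsx}. We take $n=a^2$ and use the crude bound $R^*\geq1-M/N$. Each of (i)--(iii) then needs only a few lines.

\subsection{Organization}

Section \ref{prelim} fixes the model. Section \ref{optimal} proves Theorem \ref{main}, with the optimal scheme given in the appendix. It ends with the extension to non-symmetric schemes, which is not used elsewhere. Section \ref{near} proves Theorem \ref{second}, and Section \ref{conclusion} concludes. No proof relies on a cited result.

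\section{Preliminaries}\label{prelim}

Write $[n]=\{1,\dots,n\}$. Subfiles are vectors of a fixed length over a finite field $\mathbb F$. Let $\Sigma$ be the set of these vectors and let $q=|\Sigma|\geq2$. A \emph{library} is a tuple $W=(W_1,\dots,W_N)$ of files $W_i=(W_{i,1},\dots,W_{i,F})\in\Sigma^F$. The file $W_i$ is \emph{supported on} $J\subseteq[F]$ if $W_{i,j}=0$ for all $j\notin J$. A \emph{demand} is a map $d:[K]\to[N]$, known to all parties during delivery.

\begin{defi}
An \textbf{uncoded caching scheme} assigns to each user $MF$ positions $(i,j)$, whose subfiles $W_{i,j}$ form its cache. To each demand $d$ it assigns an encoder $X=X_d$ from libraries to $\Sigma^L$. For every user $u$, the broadcast $X(W)$ and the cache of $u$ must determine $W_{d(u)}$. The rate is $R=L/F$.
\end{defi}

In \cite{dsx} the encoders are linear. Our lower bounds allow arbitrary encoders and our constructions are linear, so the results hold under either convention. For linear encoders over an infinite field, the same proofs apply with dimensions in place of cardinalities.

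\begin{defi}\label{symmetric}
An uncoded scheme is \textbf{symmetric} if each user caches the same indices $j$ from every file, and all subfiles lie in equally many caches.
\end{defi}

In a symmetric scheme each subfile lies in $KMF/(NF)=t$ caches, so $t$ is automatically an integer. Put
$$s=K-t,\qquad m=\min\{N,s\}.$$
For a set $A$ of users, let $E(A)\subseteq[F]$ be the set of indices cached by no user in $A$. We omit braces when listing users. Note that $E(A)=\bigcap_{u\in A}E(u)$. Every index is missed by exactly $s$ users, so
\begin{equation}\label{partition}
F=\sum_{T\subseteq[K],\ |T|=s}|E(T)|,
\end{equation}
a sum with $F^*$ terms.

The first numerator in (\ref{rstar}) counts the $(t+1)$-subsets of $[K]$ whose least element is at most $N$. There are $\binom{K-k}t$ subsets with least element $k$, and none if $k>s$. Hence
\begin{equation}\label{rsum}
R^*=\sum_{k=1}^m\binom{K-k}t\Big/\binom Kt.
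\end{equation}

Finally, we record the standard successive decoding argument.

\begin{lem}\label{decode}
In an uncoded scheme, let $X$ be the encoder of a demand in which users $u_1,\dots,u_r$ request files $1,\dots,r$, respectively. Suppose that $X(W)=X(W')$ and that, in both libraries, each $u_k$ caches only zeros from files $k,\dots,N$. Then $W_k=W'_k$ for all $k\leq r$.
\end{lem}

\begin{proof}
Suppose that $W_i=W'_i$ for all $i<k$. Then $u_k$ has the same cache and receives the same broadcast under both libraries, so $W_k=W'_k$.
\end{proof}

\section{Subpacketization levels at the optimal rate}\label{optimal}

We prove Theorem \ref{main} in three lemmas, which give the lower bound, the congruence and the optimal scheme.

Fix a symmetric scheme. For a sequence $\mathbf u=(u_1,\dots,u_m)$ of distinct users, let $V(\mathbf u)$ be the set of libraries in which $W_k$ is supported on $E(u_1,\dots,u_k)$ for $k\leq m$, and $W_k=0$ for $k>m$.

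\begin{lem}\label{lower}
We have $R\geq R^*$. If $R=R^*$, then for every $\mathbf u$ and every demand in which each $u_k$ requests file $k$, the encoder maps $V(\mathbf u)$ onto $\Sigma^L$.
\end{lem}

\begin{proof}
By Lemma \ref{decode}, the encoder of any such demand is injective on $V(\mathbf u)$. Thus
\begin{equation}\label{chain}
L\geq\log_q|V(\mathbf u)|=\sum_{k=1}^m|E(u_1,\dots,u_k)|.
\end{equation}
Choose $\mathbf u$ uniformly at random. The $t$ users who cache a given index avoid $u_1,\dots,u_k$ with probability $\binom{K-k}t/\binom Kt$. By (\ref{rsum}), the right side of (\ref{chain}) has mean $R^*F$, so $R\geq R^*$. If $R=R^*$, then (\ref{chain}) is an equality for every $\mathbf u$, and the injections are onto.
\end{proof}

\begin{lem}\label{equal}
If $R=R^*$, then $|E(T)|$ is the same for all sets $T$ of $s$ users.
\end{lem}

\begin{proof}
If $M\in\{0,N\}$, there is only one such set. So assume $0<M<N$, which gives $N\geq2$ and $s\geq1$. One can pass between any two $s$-sets by exchanging one user at a time. It therefore suffices to fix a set $P$ of $s-1$ users and show that $|E(P\cup\{v\})|$ is the same for all $v\notin P$.

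Let the users in $P$ request files $1,\dots,m-1$, each file at least once, and let all other users request file $m$. This is possible because $1\leq m-1\leq|P|$, unless $s=1$, when $m-1=|P|=0$. Let $X$ be the encoder of this demand. For a set $A$ of users, let $U(A)$ be the set of libraries in which $W_m$ is supported on $E(A)$ and all other files are zero.

Let $v\notin P$. On $U(v)$ the cache of $v$ is zero, yet $v$ recovers $W_m$. So $X$ is injective on $U(v)$. We claim that
\begin{equation}\label{key}
X\bigl(U(P)\bigr)=X\bigl(U(P\cup\{v\})\bigr).
\end{equation}
This proves the lemma, since the right side has $q^{|E(P\cup\{v\})|}$ elements and the left side does not depend on $v$.

The inclusion $\supseteq$ is clear. For the other, let $W\in U(P)$. For each $k<m$, choose a user $u_k\in P$ who requests file $k$. By Lemma \ref{lower}, there is $W'\in V(u_1,\dots,u_{m-1},v)$ with $X(W')=X(W)$. In both libraries $u_k$ caches only zeros from files $k,\dots,N$, so Lemma \ref{decode} gives $W'_k=W_k=0$ for $k<m$. Therefore
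$$W'\in U(u_1,\dots,u_{m-1},v)\subseteq U(v).$$
As $X$ is injective on $U(v)$, every choice of $u_1,\dots,u_{m-1}$ gives the same $W'$. Each user in $P$ occurs in some choice, so $W'\in U(P\cup\{v\})$. This proves (\ref{key}).
\end{proof}

\begin{lem}\label{exists}
If $F^*$ divides $F$, there is a symmetric uncoded scheme with linear encoders and rate $R^*$.
\end{lem}

The short proof is in the appendix.

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{lower} gives $R\geq R^*$. If $R=R^*$, then the $F^*$ terms in (\ref{partition}) are equal by Lemma \ref{equal}, so $F^*$ divides $F$. The converse is Lemma \ref{exists}.
\end{proof}

The proof of Lemma \ref{equal} never compares the placements of different files. Combined with the convexity step of \cite{wtp,yma}, it therefore answers Question \ref{q1}, which is \cite[Question 1.1]{dsx}, without symmetry.

\begin{prop}\label{general}
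Theorem \ref{main} remains true if the word ``symmetric'' is deleted.
\end{prop}

\begin{proof}
Existence is Lemma \ref{exists}. If $M=0$, every scheme is symmetric. If $M=N$, then $R^*=0$ and $F^*=1$. So assume $0<t<K$, which gives $p=\min\{K,N\}\geq2$.

Let $r_{ij}$ be the number of users who cache $W_{i,j}$. These numbers have mean $t$. Let $E_i(A)$ be the set of indices $j$ such that no user in $A$ caches $W_{i,j}$. As in (\ref{chain}), Lemma \ref{decode} gives
\begin{equation}\label{chain2}
L\geq\sum_{k=1}^p|E_k(u_1,\dots,u_k)|
\end{equation}
for all distinct users $u_1,\dots,u_p$ and every numbering of the files. Averaging over both yields
$$R\geq\frac1{NF}\sum_{i,j}\varphi(r_{ij}),\qquad\text{where}\quad\varphi(r)=\sum_{k=1}^p\binom{K-r}k\Big/\binom Kk.$$
Since $\binom{K-t}k/\binom Kk=\binom{K-k}t/\binom Kt$, we have $\varphi(t)=R^*$. Each summand of $\varphi$ is convex on $\{0,\dots,K\}$, and the one with $k=2$ is strictly convex. By Jensen's inequality $R\geq R^*$, and equality forces $r_{ij}=t$ for all $i,j$ and equality in every instance of (\ref{chain2}).

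Suppose that $R=R^*$. The terms of (\ref{chain2}) with $k>m$ then vanish. So the surjectivity in Lemma \ref{lower} holds, with $V(\mathbf u)$ defined by the sets $E_k(u_1,\dots,u_k)$. The proof of Lemma \ref{equal} and equation (\ref{partition}) now apply with $E_m$ in place of $E$, and $F^*$ divides $F$.
\end{proof}

\section{The near-optimal scheme}\label{near}

\begin{proof}[Proof of Theorem \ref{second}]
We first recall the scheme of \cite{szg}. The users are the $a$-subsets $A$ of $[n]$, and the subfile indices are the $b$-subsets $B$. User $A$ caches $W_{i,B}$ when $A\cap B\neq\emptyset$. Each user misses $\binom{n-a}b$ indices and each index is missed by $s=\binom{n-b}a$ users, so the scheme is symmetric. For each $(a+b)$-subset $C$, the server sends
$$\sum_{A'\subseteq C,\ |A'|=a}W_{d(A'),\,C\setminus A'}.$$
If $A\cap B=\emptyset$, user $A$ reads $W_{d(A),B}$ from the sum for $C=A\cup B$. It caches all other terms, because $C\setminus A'$ meets $A$ when $A'\neq A$. This gives (\ref{para}). Counting the pairs $B\subseteq C$ shows that $R=s/\binom{a+b}a$.

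Now fix an integer $c>1+1/\epsilon$, put $n=a^2$ and $b=n-a-c$, and let $a\to\infty$. Using $\binom xy\geq(x/y)^y$, we have
$$K\geq a^a,\qquad F=\binom n{a+c},\qquad (a/c)^c\leq s=\binom{a+c}c\leq(a+c)^c.$$

(i) Lemma \ref{lower} gives $R\geq R^*$, and the first term of (\ref{rsum}) gives $R^*\geq s/K$. Hence
$$\frac{R^*}R\geq\binom{n-c}a\Big/\binom na\geq1-\frac{ca}n=1-\frac ca\longrightarrow1.$$
The second inequality holds because a random $a$-subset meets a given $c$-set with probability at most $ca/n$.

(ii) Once $a+c\leq n/2$, we have $K\leq F\leq Kn^c=Ka^{2c}\leq K^{1+2c/a}$.

(iii) For large $a$ we have $K\geq2s$, so $F^*=\binom Ks\geq2^s$ and $\log F^*\geq(a/c)^c\log2$. On the other hand, $\log F\leq(a+c)\log n=O(a\log a)$, so $(\log F)^{1+1/\epsilon}=o(a^c)$.

Thus (i)--(iii) hold for all large $a$.
\end{proof}

\section{Conclusion}\label{conclusion}

For integers $M$ and $t$, the congruence $F\equiv0\pmod{F^*}$ has a simple cause. At rate $R^*$, every $t$-set of users is the set of holders of equally many subfiles of each file. In other words, the placement is that of \cite{mn}, repeated $F/F^*$ times. Our argument needs exact equality in (\ref{chain}), and it leaves the following question unanswered.

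\begin{question}
Fix $N\geq2$ and $0<M<N$. As $K\to\infty$, how small can $R-R^*$ be for uncoded schemes with $F$ polynomial in $K$?
\end{question}

\section*{Appendix: The optimal scheme}

\begin{proof}[Proof of Lemma \ref{exists}]
We may treat each block of $F^*$ indices, and each coordinate of $\Sigma$, separately. So assume $F=F^*$ and $\Sigma=\mathbb F$. Index the subfiles by the $t$-subsets $S$ of $[K]$, and let user $u$ cache $W_{i,S}$ when $u\in S$. This placement is symmetric, and each user holds a fraction $t/K=M/N$ of every file.

Recall that, for any basis of $\mathbb F^K$, the wedge products of its $k$-subsets form a basis of $\bigwedge^k\mathbb F^K$. Let $e_1,\dots,e_K$ be the standard basis, and let $e_S$ be the wedge product of the $e_u$, $u\in S$, in increasing order. Identify $W_i$ with $\sum_SW_{i,S}\,e_S\in\bigwedge^t\mathbb F^K$. For a demand $d$, put
$$Y=\sum_{u=1}^Ke_u\wedge W_{d(u)}=\sum_{i=1}^Nf_i\wedge W_i,\qquad\text{where}\quad f_i=\sum_{u:\,d(u)=i}e_u.$$

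The first expression shows that $Y$ serves every user. If $u\notin S$, the coefficient of $e_{S\cup\{u\}}$ in $Y$ is $\pm W_{d(u),S}$ plus a signed sum of subfiles whose indices contain $u$, and $u$ caches these.

The second expression shows how to send $Y$. The nonzero $f_i$ have disjoint supports, and their number is $r\leq\min\{K,N\}$. Extend them to a basis of $\mathbb F^K$ that depends only on $d$. In the resulting basis of $\bigwedge^{t+1}\mathbb F^K$, the coordinates of $Y$ vanish at the $\binom{K-r}{t+1}$ products that contain no $f_i$. The server sends the remaining
$$\binom K{t+1}-\binom{K-r}{t+1}\leq R^*F^*$$
coordinates, padded with zeros to length $R^*F^*$.
\end{proof}

\end{document}
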